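# Worst-case iteration counts of Newton's method with a random start for linear and linearized eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider Newton's method, undamped and in exact arithmetic, for the equations $(A-\lambda B)v=0$, $d^Hv=1$, where $A,B\in\mathbb C^{n\times n}$, $n\ge2$ and $B$ is nonsingular. We prove that for a complex Gaussian starting vector, with probability at least $1-\delta$, one of the first $O(n\log(n/\varepsilon)+\log(1/\delta))$ eigenvalue approximations has backward error at most $\varepsilon$. The constant is absolute. Nothing is assumed about Jordan structure, eigenvalue gaps or condition numbers, and no good initial guess is needed. The result extends, with $mn$ in place of $n$, to matrix polynomials of degree $m$ with nonsingular leading coefficient, provided that the method is applied to the companion pencil.

For pencils the bound is asymptotically sharp up to a factor of two. For fixed $n$ and $\varepsilon\to0$, the worst-case number of steps needed to succeed with probability $1/2$ lies between $(n-1-o(1))\log_2(1/\varepsilon)$ and $(2n-2+o(1))\log_2(1/\varepsilon)$.

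*Key words:* polynomial eigenvalue problems, Newton's method, convergence factors, backward error, worst-case complexity

## 1 Introduction

Consider a matrix polynomial $T(\lambda)=A_0+\lambda A_1+\cdots+\lambda^mA_m$ with coefficients in $\mathbb C^{n\times n}$, a vector $d\ne0$, and the equations

$$T(\lambda)v=0,\qquad d^Hv=1 \tag{1}$$

for an eigenvalue $\lambda$ and a normalized eigenvector $v$. The standard, generalized and quadratic eigenvalue problems all have this form. Newton's method for (1), known as *augmented Newton*, goes back to Unger [21]. If $d^Hv_0=1$, it reads

$$v_{k+1}=\alpha_kT(\lambda_k)^{-1}T'(\lambda_k)v_k,\quad \lambda_{k+1}=\lambda_k-\alpha_k,\quad \alpha_k^{-1}=d^HT(\lambda_k)^{-1}T'(\lambda_k)v_k. \tag{2}$$

Jarlebring [13] studied the convergence factors of (2) for sequences that are assumed to converge. At a simple eigenvalue they depend on the eigenvectors, whereas at a defective double eigenvalue the factor is the universal number $1/2$. We ask whether there is a rate that is universal in a stronger sense: valid for all problems of a given size, from an uninformed start, and after finitely many steps.

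Since eigenvalues can be arbitrarily ill-conditioned, we measure accuracy by the *backward error* (cf. [20])

$$\eta(\lambda):=\frac{\sigma_{\min}(T(\lambda))}{\|[A_0\ \cdots\ A_m]\|\,(1+|\lambda|^2+\cdots+|\lambda|^{2m})^{1/2}}\le1,$$

where $\|\cdot\|$ is the spectral norm. This is the smallest relative change of $[A_0\ \cdots\ A_m]$ that makes $\lambda$ an eigenvalue.

By a *random start* we mean that $d\neq0$ is arbitrary, $\lambda_0$ is any number that is not an eigenvalue, and $v_0=g/(d^Hg)$, where $g$ is a standard complex Gaussian vector drawn after all other data are fixed. If some $\lambda_j$ is an exact eigenvalue, the sequence is continued as a constant. We write

$$\eta_k:=\min_{1\le j\le k}\eta(\lambda_j).$$

Our results assume exact arithmetic and a nonsingular leading coefficient.

- Linear problems of size $n\ge2$ (Section 2):
  - From a random start, $\Pr[\eta_k>\varepsilon]\le2^{-k}\big((7k)^4/\varepsilon\big)^{2n-2}$ for every problem, defective or not.
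  - In particular, the global convergence factor $\limsup\eta_k^{1/k}$ is almost surely at most $2^{-1/(2n-2)}$.
- Polynomial problems (Section 3):
  - A bound of the same form holds if (2) is applied to the companion pencil. A step still requires only one linear solve with $T(\lambda_k)$.
- Lower bounds for linear problems (Section 4):
  - There are problems of size $n$ on which (2) has a cycle of length $n$ whose multipliers are arbitrarily close to any $n-1$ numbers with product $2^n$.
  - Consequently, for fixed $n$ and $\varepsilon\to0$, the upper bound on the number of steps is optimal up to a factor of two.

The upper bounds concern the best iterate so far. We do not prove that the whole sequence converges, and we do not control which eigenvalue is approximated.

The proof of the upper bound compares two growth rates. A Newton step expands volume four times as much as a step of inverse iteration with the same shift held fixed, and it is at most two-to-one. This leaves a surplus $2^k$ after $k$ steps. On the other hand, the shifted matrices commute. As long as the backward errors stay above $\varepsilon$, their product can therefore take only polynomially many essentially different values.

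The classical theory of (2) is local. Quadratic convergence and the relation to inverse iteration are treated in [1, 15], and multiple eigenvalues in [13, 19]. For Rayleigh quotient iteration, in which the normalization changes in every step, there is a global theory for normal matrices [14]. That iteration fails on open sets of real nonnormal matrices and real starting vectors [6]. We know of no earlier bound on the number of steps of (2) that is uniform over all pencils of a given size.

Polynomial running times are known for algorithms designed to admit them. These include homotopy methods, in the average and smoothed sense [2], and spectral bisection [3], shifted QR [4] and inverse iteration with a search over shifts [5]. The last three treat a general matrix by first perturbing it so that it becomes well-conditioned, which can now be done deterministically [8]. We do not improve on the best operation counts of such algorithms. Our subject is the unmodified classical iteration on the unperturbed problem.

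Some of our tools have precedents. Volume expansion is used to rule out non-convergent behavior in Rantzer's dual Lyapunov theorem [16]. Cycles of scalar Newton maps are prescribed in [7]. Section 4 uses a determinant formula familiar from products of reflections [9], and a separation of scales in the manner of [10].

## 2 Iteration bounds for linear problems

Let $T(\lambda)=A-\lambda B$ with $B$ nonsingular and $n\ge2$. Scaling $T$ affects neither (2) nor $\eta$, so we assume $\|[A\ B]\|=1$. With $M:=B^{-1}A$, the iteration satisfies

$$(M-\lambda_k)v_{k+1}=(\lambda_{k+1}-\lambda_k)v_k,\qquad d^Hv_{k+1}=1. \tag{3}$$

Multiplying by $d^H$ shows that $\lambda_k=\rho(v_k)$ for $k\ge1$, where $\rho(v):=d^HMv/d^Hv$. Let $[v]$ denote the point of the projective space $\mathbb P^{n-1}$ spanned by $v$. Then

$$[v_1]=[(M-\lambda_0)^{-1}g],\qquad [v_{k+1}]=N[v_k]\quad(k\ge1),\qquad N[v]:=[(M-\rho(v))^{-1}v].$$

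The map $N$ is defined on the open set where $d^Hv\ne0$ and $\rho(v)$ is not an eigenvalue.

The distribution of $[g]$ is the unitarily invariant probability measure on $\mathbb P^{n-1}$, denoted by $\operatorname{vol}$. We write $\operatorname{Jac}$ for the factor by which a map expands this measure. For the projective map induced by a nonsingular matrix $Z$,

$$\operatorname{Jac}Z\,[u]=|\det Z|^2\big(\|u\|/\|Zu\|\big)^{2n}. \tag{4}$$

**Lemma 1 (One step)** *The map $N$ is at most two-to-one. If $[v]$ is in its domain and $Z=(M-\rho(v))^{-1}$, then $\operatorname{Jac}N[v]=4\operatorname{Jac}Z\,[v]$.*

**Proof.** Let $d^Hv=1$, $\lambda=\rho(v)$ and $N[v]=[y]$. Then $[v]=[(M-\lambda)y]$, so $\lambda$ is a root of the polynomial $z\mapsto d^H(M-z)^2y$. Its derivative at $\lambda$ is $-2d^H(M-\lambda)y\neq0$, so it is not the zero polynomial. Hence $[y]$ leaves at most two choices for $\lambda$, and therefore for $[v]$.

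The derivative of $u\mapsto(M-\rho(u))^{-1}u$ at $v$ is

$$Z\big(I+Zv\,d^H(M-\lambda)\big). \tag{5}$$

The second factor fixes $v$ and has determinant $1+d^Hv=2$. It thus acts with complex determinant $2$ on the tangent space $\mathbb C^n/\mathbb Cv$, and multiplies real volume by $4$. □

In particular, $N$ is locally invertible, so preimages of null sets are null. A breakdown $\alpha_k^{-1}=0$ means that $N^k[v_1]$ lies in the hyperplane $d^Hv=0$. It therefore has probability zero.

Let $\mathcal A$ be the algebra of polynomials in $M$, and let $\mathcal X$ be its subspace of matrices with trace zero. The real dimension of $\mathcal X$ is at most $2n-2$. The next lemma takes the place of any assumption on the conditioning of the problem.

**Lemma 2 (Shifts with large backward error)** *Let $0<\varepsilon<1$. There is a set $\mathcal Y\subset\mathcal A$ of at most $2n$ nonsingular matrices such that every $z\in\mathbb C$ with $\eta(z)>\varepsilon$ admits a representation*

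$$M-z=\gamma\,Ye^X,\qquad \gamma\in\mathbb C\setminus\{0\},\quad Y\in\mathcal Y,\quad X\in\mathcal X,\quad \|X\|\le52\,n^{3/2}/\varepsilon.$$

**Proof.** We use homogeneous coordinates $z=\xi_2/\xi_1$ on the Riemann sphere, which we take to have radius one. Put $\hat T(\xi):=\xi_1A-\xi_2B$, so that $\|\hat T(\xi)\|\le\|\xi\|$, and

$$h(z):=\|\xi\|\,\|\hat T(\xi)^{-1}\|_F .$$

This function is smooth away from the eigenvalues and tends to infinity at them. By Sard's theorem it has a regular value $\ell$ with $10\sqrt n/\varepsilon\le\ell\le11\sqrt n/\varepsilon$. The set $\{h\le\ell\}$ is a compact proper subset of the sphere, bounded by finitely many disjoint smooth Jordan curves on which $h=\ell$.

Every $z$ with $\eta(z)>\varepsilon$ satisfies $h(z)<\sqrt n/\varepsilon\le\ell/10$. Call a component $D$ of $\{h\le\ell\}$ *relevant* if it contains such a point, and fix one such point $\zeta_D\in\mathbb C$ in it. We take $\mathcal Y:=\{M-\zeta_D: D\text{ relevant}\}$.

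We first count the relevant components. Let $a\in\mathbb C^2$ and $G\in\mathbb C^{n\times n}$ have independent standard complex Gaussian entries, and consider the rational function

$$f(z):=(a_1\xi_1+a_2\xi_2)\operatorname{tr}\big(G\,\hat T(\xi)^{-1}\big).$$

It has degree at most $n$, so almost surely it has at most $n$ zeros. At a fixed point outside the spectrum, $f/h$ is a product of two independent standard complex Gaussians. Such a Gaussian $x$ has $\mathbb E|x|=\sqrt\pi/2$ and $\mathbb E|x|^{-1}=\sqrt\pi$. Hence $\mathbb E|f|=\pi h/4$ and $\mathbb E|f|^{-1}=\pi/h$.

Let $D$ be relevant, and let $\omega$ be harmonic measure on $\partial D$ with respect to $\zeta_D$. If $f$ has no zero in $D$, then $1/f$ is holomorphic near $D$, and

$$1\le|f(\zeta_D)|\int_{\partial D}|f|^{-1}\,d\omega .$$

Take square roots and apply the inequalities of Markov and Cauchy–Schwarz. The probability that $f$ has no zero in $D$ is then at most

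$$\Big(\frac{\pi h(\zeta_D)}4\cdot\frac\pi\ell\Big)^{1/2}\le\frac{\pi}{2\sqrt{10}}<\frac12 .$$

Each relevant component thus contributes at least $1/2$ to the expected number of zeros. There are at most $2n$ of them.

Next we bound distances within $D$. A great circle has the form $\xi=p\cos t+p'\sin t$, $0\le t<\pi$, with orthonormal $p,p'\in\mathbb C^2$. Its points with $h=\ell$ satisfy

$$\|\xi\|^2\,\|\operatorname{adj}\hat T(\xi)\|_F^2=\ell^2\,|\det\hat T(\xi)|^2,$$

a homogeneous equation of degree $2n$ in $(\cos t,\sin t)$. So a great circle meets $\{h=\ell\}$ in at most $2n$ points, unless it is one of the finitely many boundary curves. By Crofton's formula [17], the length of a curve on the unit sphere is $\pi$ times its average number of intersections with a great circle. The boundary curves therefore have total length at most $2\pi n$.

Given $z\in D$ with $\eta(z)>\varepsilon$, follow a shortest great circle arc from $\zeta_D$ to $z$. Whenever it meets a boundary curve, follow that curve the shorter way to the last point that the arc has on it, and then continue along the arc. Since $\zeta_D$ and $z$ lie on the same side of each boundary curve, this path stays in $D$. It uses each curve at most once, so its length is at most $\pi(n+1)$.

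The horizontal lift of this path under the Hopf map is a path of unit vectors $\xi(t)$, $0\le t\le1$, of half the length. The matrices $Y(t):=\xi_1(t)M-\xi_2(t)I$ satisfy

$$\|Y^{-1}Y'\|=\|\hat T(\xi)^{-1}\hat T(\xi')\|\le\ell\,\|\xi'\|.$$

Since $\mathcal A$ is commutative, $Y(1)=Y(0)e^W$ with $W=\int_0^1Y^{-1}Y'\,dt\in\mathcal A$ and $\|W\|\le\ell\pi(n+1)/2$. Here $Y(0)$ and $Y(1)$ are nonzero multiples of $M-\zeta_D$ and $M-z$. Finally put $X:=W-(\operatorname{tr}W/n)I$. Then $\|X\|\le2\|W\|\le11\pi(n+1)\sqrt n/\varepsilon\le52n^{3/2}/\varepsilon$. □

**Theorem 3 (Upper bound, linear problems)** *Let $n\ge2$ and $T(\lambda)=A-\lambda B$, with $A$ arbitrary and $B$ nonsingular. From a random start, the iteration (2) almost surely does not break down, and for all $k\ge1$ and $0<\varepsilon<1$,*

$$\Pr[\eta_k>\varepsilon]\le2^{-k}\Big(\frac{(7k)^4}{\varepsilon}\Big)^{2n-2}. \tag{6}$$

**Proof.** For $k<n$ the right-hand side exceeds one, so let $k\ge n$. Let $E$ be the open set of those $[g]$ for which $\lambda_1,\dots,\lambda_k$ exist and have backward errors larger than $\varepsilon$. For $[g]\in E$ put

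$$P_g:=(M-\lambda_0)(M-\lambda_1)\cdots(M-\lambda_k).$$

By Lemma 2 and commutativity, $P_g$ is a nonzero multiple of

$$(M-\lambda_0)\,Y_1\cdots Y_k\,e^{X_1+\cdots+X_k},\qquad Y_j\in\mathcal Y,\quad X_j\in\mathcal X .$$

The order of the $Y_j$ is irrelevant, so their product has at most $(k+1)^{2n-1}$ possible values. The exponent lies in the ball of radius $R:=52kn^{3/2}/\varepsilon$ in $\mathcal X$. By the usual packing argument, this ball is covered by at most $(1+4R)^{2n-2}$ balls of radius $1/2$ in $\mathcal X$.

Hence there is a list of at most $(k+1)^{2n-1}(1+4R)^{2n-2}$ nonsingular matrices $P\in\mathcal A$, independent of $g$, such that $E$ is covered by the Borel sets

$$E_P:=\{[g]\in E:\ P_g=\gamma Pe^X\text{ for some }\gamma\ne0\text{ and }X\in\mathcal X,\ \|X\|\le1/2\}.$$

Fix $P$ and consider the map $\Phi[g]:=[PP_g^{-1}g]$ on $E$. It is the composition of the fixed projective map $(M-\lambda_0)^{-1}$, the map $N^k$, and the fixed projective map $P$. By Lemma 1 it is at most $2^k$-to-one.

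By Lemma 1 and the chain rule, $\operatorname{Jac}\Phi[g]=4^k\operatorname{Jac}Z\,[g]$, where $Z=PP_g^{-1}$ is treated as a constant matrix. On $E_P$ this matrix is a multiple of $e^{-X}$, which has determinant one and norm at most $e^{1/2}$. Thus (4) gives $\operatorname{Jac}\Phi\ge4^ke^{-n}$ on $E_P$. A change of variables yields

$$4^ke^{-n}\operatorname{vol}(E_P)\le\int_{E_P}\operatorname{Jac}\Phi\;d\operatorname{vol}\le2^k. \tag{7}$$

Summing over the list, we obtain

$$\operatorname{vol}(E)\le2^{-k}e^n(k+1)^{2n-1}(1+4R)^{2n-2}.$$

For $2\le n\le k$ we have $e^n\le e^{2n-2}$, $(k+1)^{2n-1}\le(2k)^{3n-3}$ and $1+4R\le209k^{5/2}/\varepsilon$. Since $209\cdot2^{3/2}e<7^4$, this proves (6). □

**Corollary 4 (Iteration count and global convergence factor)** *Under the assumptions of Theorem 3, let $0<\delta<1$. Then $\eta_k\le\varepsilon$ with probability at least $1-\delta$ whenever*

$$k\ge(2n-2)\big(\log_2(1/\varepsilon)+4\log_2(7k)\big)+\log_2(1/\delta). \tag{8}$$

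*This holds for some $k=O(n\log(n/\varepsilon)+\log(1/\delta))$, with an absolute constant. Moreover, almost surely,*

$$\limsup_{k\to\infty}\eta_k^{1/k}\le2^{-1/(2n-2)},$$

*and a subsequence of $\{\lambda_k\}$ converges to an eigenvalue.*

**Proof.** Condition (8) says that the bound in (6) is at most $\delta$. The term $8(n-1)\log_2(7k)$ is at most $k/2$ once $k$ exceeds a fixed multiple of $n\log n$, which gives the order of $k$.

For $2^{-1/(2n-2)}<\theta<1$, the bounds (6) with $\varepsilon=\theta^k$ are summable, and the Borel–Cantelli lemma gives the convergence factor. The last claim follows because $\eta$ is continuous on the Riemann sphere and vanishes only at the eigenvalues, which are finite. □

**Remark 5 (Eigenvectors and stopping)** *One more right-hand side per step gives an eigenvector and a stopping test. Let $b$ be uniformly distributed on the unit sphere of $\mathbb C^n$ and independent of $g$, and put $x_j=T(\lambda_j)^{-1}b$. Let $j$ attain $\eta_k>0$, and let $u$ be a unit left singular vector for $\sigma_{\min}(T(\lambda_j))$. Then $\|x_j\|\ge|u^Hb|/\sigma_{\min}(T(\lambda_j))$, and $|u^Hb|^2\ge\delta/n$ with probability at least $1-\delta$. In that case the computable residual satisfies*

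$$\|T(\lambda_j)x_j\|/\|x_j\|\le\sqrt{n/\delta}\;\sigma_{\min}(T(\lambda_j)).$$

*The factor $\sqrt{n/\delta}$ enters the iteration count only through its logarithm. We make no corresponding claim for the residual of $v_j$.*

**Remark 6 (Singular $B$)** *No bound on $B^{-1}$ enters (6). The condition that $\lambda_1,\dots,\lambda_k$ exist and have backward errors larger than $\varepsilon$ is open in $(A,B,g)$. By Fatou's lemma its probability obeys (6) for singular $B$ as well. In that case, however, the iteration may break down, or approximate the eigenvalue at infinity.*

## 3 Iteration bounds for polynomial problems

Theorem 3 does not extend to the iteration (2) applied directly to a general matrix polynomial. For $T(\lambda)=(\lambda^3-2\lambda+2)I$ and any $v_0$, the iteration reduces to scalar Newton, which has the attracting cycle $0,1,0,\dots$ found by Smale [18].

Linearization removes this obstruction. The *companion pencil* $A-\lambda B$ of size $mn$ is defined by its action on block vectors $x=(x_0,\dots,x_{m-1})$,

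$$(A-\lambda B)x=\Big(x_1-\lambda x_0,\ \dots,\ x_{m-1}-\lambda x_{m-2},\ \sum_{i<m}A_ix_i+\lambda A_mx_{m-1}\Big).$$

In a linear system with this matrix, the first $m-1$ block rows express all $x_i$ through $x_0$. A Newton step therefore costs one solve with $T(\lambda_k)$ and $O(m)$ matrix-vector products. To transfer (6) we compare backward errors, in the spirit of [12].

**Theorem 7 (Upper bound, polynomial problems)** *Let $T$ have size $n$, degree $m$ and nonsingular leading coefficient, with $mn\ge2$. Apply (2) to its companion pencil with a random start in $\mathbb C^{mn}$, and let $\eta_k$ refer to the backward error for $T$. Then, for $k\ge1$ and $0<\varepsilon<1$,*

$$\Pr[\eta_k>\varepsilon]\le2^{-k}\Big(\frac{8m(7k)^4}{\varepsilon}\Big)^{2mn-2}.$$

*In particular, $O(mn\log(mn/\varepsilon)+\log(1/\delta))$ steps give $\eta_k\le\varepsilon$ with probability at least $1-\delta$.*

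**Proof.** Scaling the last block row does not change the iteration, so assume $\|[A_0\ \cdots\ A_m]\|=1$. Then $\|[A\ B]\|\le\sqrt3$, and $B$ is nonsingular. Let $\tilde\eta$ be the backward error for the pencil. By Theorem 3, it suffices to show that $\eta\le8m\tilde\eta$.

Fix $\lambda$, and let $x$ be a unit vector minimizing the norm of $r=(A-\lambda B)x$. Put $s=\max(1,|\lambda|)$ and $\theta=\|r\|/s$, so that $\theta\le\sqrt6\,\tilde\eta(\lambda)$. Extend $x$ to $\hat x=(x_0,\dots,x_m)$ by $x_m=\lambda x_{m-1}$. The vector $c$ with blocks $c_i=x_{i+1}-\lambda x_i$, $0\le i<m$, has norm at most $\|r\|$.

Let $y=x_0$ if $|\lambda|\le1$, and $y=\lambda^{-m}x_m$ otherwise. In the two cases, $x_i-\lambda^iy$ equals

$$\sum_{l=1}^{i}\lambda^{l-1}c_{i-l}\qquad\text{and}\qquad-\sum_{l=1}^{m-i}\lambda^{-l}c_{i+l-1},$$

respectively. Hence $\hat y=(y,\lambda y,\dots,\lambda^my)$ satisfies $\|\hat x-\hat y\|\le m\theta$.

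The first $m$ blocks of $\hat y$ then have norm at least $1-m\theta$, so $\|\hat y\|\ge s(1-m\theta)$. Since $[A_0\ \cdots\ A_m]\hat x$ is the last block of $r$, we also have $\|T(\lambda)y\|\le\|r\|+m\theta$. Therefore

$$\eta(\lambda)\,s(1-m\theta)\le\eta(\lambda)\|\hat y\|\le\|T(\lambda)y\|\le(m+1)s\theta .$$

Using $\eta\le1$, we conclude that $\eta(\lambda)\le(2m+1)\theta\le8m\tilde\eta(\lambda)$. □

## 4 Lower bounds for linear problems

By Lemma 1, the iteration cannot avoid expanding volume. It can still be slow if the expansion is shared equally among all $n-1$ directions. We now construct cycles where this happens.

In this section indices run from $0$ to $n-1$ and are taken modulo $n$. Given distinct numbers $z_0,\dots,z_{n-1}$, put $\Delta_j:=z_{j+1}-z_j$, and define $M$ and $d$ in the standard basis by

$$(M-z_j)e_{j+1}=\Delta_je_j,\qquad d=(1,\dots,1)^T. \tag{9}$$

Then $\det(z-M)=\prod_j(z-z_j)-\prod_j\Delta_j$, so no $z_j$ is an eigenvalue. Moreover, $\rho(e_j)=z_j$ and $N[e_j]=[e_{j+1}]$. The *multipliers* of this cycle are the $n-1$ eigenvalues of the derivative of $N^n$ at any of its points.

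**Theorem 8 (Cycles with prescribed multipliers)** *Let $n\ge2$. The multipliers of the cycle (9) have product $2^n$. Any $n-1$ complex numbers with product $2^n$ can be approximated arbitrarily well by the multipliers of such a cycle.*

**Proof.** We first find the characteristic polynomial. Put $R_j:=(M-z_j)^{-1}$ and $Q_j:=\prod_{i<j}\Delta_iR_i$. Then $Q_je_0=e_j$, and $Q_n=Q_0=I$ by the Cayley–Hamilton theorem.

The map $v\mapsto\Delta_j(M-\rho(v))^{-1}v$ sends $e_j$ to $e_{j+1}$. By (5), its derivative at $e_j$ is $Q_{j+1}(I+u_jw_j^T)Q_j^{-1}$, where

$$u_j:=R_je_0,\qquad w_j^T:=d^H(M-z_j)Q_j .$$

The derivative around the cycle is thus $J=(I+u_{n-1}w_{n-1}^T)\cdots(I+u_0w_0^T)$. By homogeneity $Je_0=e_0$, and the other eigenvalues of $J$ are the multipliers.

Define a matrix $C$ by

$$C_{ij}:=w_i^Tu_j=1+(z_j-z_i)y_{ij},\qquad y_{ij}:=d^HR_je_i,$$

and write $C=L+I+U$, with $L$ strictly lower and $U$ strictly upper triangular. Expanding the product gives $J=I+[u_0\cdots u_{n-1}](I-L)^{-1}[w_0\cdots w_{n-1}]^T$. It follows that

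$$\Psi(\mu):=\det(J-\mu I)=\det\big(2I+U+\mu(L-I)\big)=:\sum_{r=0}^n\psi_r\mu^r. \tag{10}$$

Thus $\psi_0=2^n$. This proves the first claim and settles the case $n=2$.

Let $n\ge3$. Since also $\psi_n=(-1)^n$ and $\Psi(1)=0$, the coefficients $\psi_1,\dots,\psi_{n-2}$ determine $\Psi$. We choose

$$z_0=1,\qquad z_j=t_1t_2\cdots t_j\quad(1\le j\le n-2),\qquad z_{n-1}=0 .$$

It suffices to prove that $\psi_1,\dots,\psi_{n-2}$ are algebraically independent rational functions of $t=(t_1,\dots,t_{n-2})$. Indeed, the map $t\mapsto(\psi_1,\dots,\psi_{n-2})$ is then dominant. So the parameters with distinct $z_j$ have a dense image in $\mathbb C^{n-2}$, and the claim follows from the continuity of roots.

For a nonzero polynomial in $t$, let $\operatorname{ord}$ be the lexicographically smallest exponent vector of its monomials. This extends to a valuation on rational functions, with $\operatorname{ord}0=\infty$. We write $a\sim b$, $a\lesssim b$ or $a\ll b$ if $\operatorname{ord}a$ is equal to, at least, or greater than $\operatorname{ord}b$. We write $a\simeq b$ if $a-b\ll b$. Thus $z_0\gg z_1\gg\cdots\gg z_{n-2}$, $\Delta_i\simeq-z_i$ for $i\le n-2$, and $\Delta_{n-1}=1$.

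Applying $d^HR_j$ to (9) gives the cyclic recurrence

$$\Delta_iy_{ij}=1+(z_j-z_i)y_{i+1,j},$$

which we run downwards in $i$, starting from $y_{jj}=1/\Delta_j$. Let $j\le n-2$. We first obtain $y_{ij}\simeq-1/z_j$ for $0\le i\le j$. Next, the leading terms cancel in $y_{n-1,j}=1+z_jy_{0j}$, so $y_{n-1,j}\ll1$. Continuing downwards,

$$z_jy_{ij}\sim\prod_{s=i}^{n-2}\frac{z_j}{z_s}\gg1\qquad(j<i\le n-2).$$

In the last column, $y_{n-1,n-1}=1$ and $y_{i,n-1}\sim1/z_{n-2}$ for $i\le n-2$.

Put $\tau_j:=z_{\min(j,n-2)}$ and $\tilde C_{ij}:=C_{ij}\tau_j/\tau_i$. Replacing $C$ by $\tilde C$ is a diagonal similarity and leaves (10) unchanged. The estimates above give

$$\tilde C_{ij}\sim1\quad(i<j\le n-2),\qquad \tilde C_{i,n-1}\lesssim1,\qquad \tilde C_{ij}\sim\frac{z_j}{\tau_i}\prod_{s=i}^{n-2}\frac{z_j}{z_s}\quad(i>j).$$

The last monomial does not contain $t_1,\dots,t_j$. If $j\le n-3$, it contains $t_{j+1}$ with exponent $-(n-i)$. Within column $j$, this exponent is smallest at $i=j+1$ and nowhere else.

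Now fix $1\le r\le n-2$ and expand the determinant (10). A term contributing to $\psi_r$ uses at most $r$ entries below the diagonal, and its other factors are $\lesssim1$.

Consider the terms that use the positions $(1,0),(2,1),\dots,(r,r-1)$. Their remaining factors come from rows $0,r+1,\dots,n-1$ and columns $r,\dots,n-1$ of the rescaled matrix $2I+U$. This submatrix is triangular with diagonal $\tilde C_{0r},2,\dots,2$. So there is exactly one such nonzero term, and it is $\sim\prod_{j<r}\tilde C_{j+1,j}$.

For any other term, let $j<r$ be the first column in which it does not use $(j+1,j)$. Compare the orders of the products of the entries below the diagonal in the two terms. They agree in the exponents of $t_1,\dots,t_j$, and the other term has a larger exponent of $t_{j+1}$. The first term therefore dominates, and

$$\operatorname{ord}\psi_r=\sum_{j=0}^{r-1}\operatorname{ord}\tilde C_{j+1,j}.$$

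The vectors $\operatorname{ord}\tilde C_{j+1,j}$, $0\le j\le n-3$, form a triangular matrix with nonzero diagonal. Hence the vectors $\operatorname{ord}\psi_r$ are linearly independent. Distinct monomials in $\psi_1,\dots,\psi_{n-2}$ thus have distinct orders, and no nontrivial linear combination of them vanishes. □

Let $K_n(\varepsilon)$ be the smallest $k$ such that $\Pr[\eta_k>\varepsilon]\le1/2$ for all pencils of size $n$ with nonsingular $B$, and for all choices of $d$ and $\lambda_0$ in the random start.

**Theorem 9 (Worst-case iteration count)** *For every $n\ge2$,*

$$n-1\le\liminf_{\varepsilon\to0}\frac{K_n(\varepsilon)}{\log_2(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{K_n(\varepsilon)}{\log_2(1/\varepsilon)}\le2(n-1).$$

*If only problems with $B=I$ are admitted, the same holds with lower bound $(n-1)/2$.*

**Proof.** The upper bound follows from (8).

For the lower bound, fix $\beta>2^{1/(n-1)}$. By Theorem 8 there is a cycle (9) whose multipliers all have modulus less than $\beta^n$. Fix a compact neighborhood $\Gamma$ of $\{z_0,\dots,z_{n-1}\}$ that contains no eigenvalue of $M$. The positive constants $c_i$ below depend only on these choices.

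In a chart around $[e_1]$ with a suitable norm, $N^n$ is locally Lipschitz with constant $\beta^n$. Hence there is $c_1$ such that, for every $k$,

$$\operatorname{dist}([u],[e_1])\le c_1\beta^{-k}\quad\Longrightarrow\quad\rho(N^j[u])\in\Gamma\ \text{ for }0\le j<k. \tag{11}$$

For $0<t<1$ let $S=\operatorname{diag}(1,t,\dots,t)$. Apply (2) to $T(\lambda)=(M-\lambda)S$, with normalization vector $Sd$ and $\lambda_0=z_0$. The vectors $Sv_j$ then satisfy (3) for $M$ and $d$.

With probability at least $3/4$, the norm of $g$ is at most $c_2$ times the modulus of its first entry. In that event $[Sg]$ is within $O(t)$ of $[e_0]$, so $[Sv_1]=[R_0Sg]$ is within $c_3t$ of $[e_1]$. By (11), the iterates $\lambda_1,\dots,\lambda_k$ lie in $\Gamma$ as long as $\beta^k\le c_1/(c_3t)$.

On $\Gamma$ we have $\eta\ge c_4t$, because $\sigma_{\min}((M-\lambda)S)\ge t\,\sigma_{\min}(M-\lambda)$ and $\|[MS\ \,S]\|\le\|M\|+1$. The choice $t=2\varepsilon/c_4$ gives $K_n(\varepsilon)\ge\log_\beta(1/\varepsilon)-O(1)$. Now let $\beta$ decrease to $2^{1/(n-1)}$.

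For $B=I$, use $A=tS^{-1}MS$, the normalization vector $Sd$ and the starting value $tz_0$. The iterates are $t$ times the previous ones. Here $\|A\|\le\|M\|$ and $\sigma_{\min}(A-t\lambda)\ge t^2\sigma_{\min}(M-\lambda)$, so the argument applies with $t$ proportional to $\sqrt\varepsilon$. □

**Remark 10 (The slow problems and the remaining gap)** *The problems in this proof depend on $\varepsilon$ and become ill-conditioned as $\varepsilon\to0$. They show that the factor $n$ cannot be removed from a uniform bound, but they do not describe typical behavior. The gap in Theorem 9 corresponds to the multiplicity $2^k$ in (7), which is absent near a cycle, where $N$ is injective. We have not determined the exact constant.*

## 5 Examples

**Example 1 (The failure probability)** *Let $A=\operatorname{diag}(1,-1)$, $B=I$, $d=(1,1)^T$ and $\lambda_0=0$, and let $w_k$ be the second entry of $v_k$ divided by the first. Then $w_1=-w_0$, and for $k\ge1$,*

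$$w_{k+1}=-w_k^2,\qquad\eta(\lambda_k)=\frac{\min(1,|w_k|)}{(1+|w_k|^2)^{1/2}}.$$

*The event $\big|\log|w_0|\big|\le2^{-k}$ has probability $\tanh(2^{-k})$ and implies $\eta_k>1/2$. Hence the base $2$ in (6) cannot be increased.*

**Example 2 (A Jordan block)** *A fixed problem can converge only linearly, with a factor that depends on its size. Let $A$ be the upper triangular nilpotent Jordan block of size $n\ge2$, let $B=I$, and let $d$ be the first unit vector. We show that, on a nonempty open set of starting vectors,*

$$\lambda_{k+1}/\lambda_k\to q,\qquad\text{where}\quad q^{n-1}+q=1,\quad0<q<1.$$

*A vector with nonzero last entry is a multiple of the last column of $\exp(\sum_{l=1}^{n-1}s_lA^l)$ for a unique $s\in\mathbb C^{n-1}$. Write $\exp(\sum_ls_lx^l)=\sum_ih_i(s)x^i$. Then $\rho=h_{n-2}/h_{n-1}$, and a Newton step adds $\rho^{-l}/l$ to $s_l$. The scaling $s_l\mapsto c^ls_l$ commutes with the step and divides $\rho$ by $c$. Consider the rescaled step*

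$$F(s)_l:=q^l\big(s_l+\rho(s)^{-l}/l\big).$$

*At $s_l^*=q^l/(l(1-q^l))$, Euler's identity gives $h_i=q^i/\prod_{j=1}^i(1-q^j)$ for $i<n$. Thus $0=h_{-1}<h_0<\dots<h_{n-2}=h_{n-1}$, so that $\rho(s^*)=1$ and $F(s^*)=s^*$. The entries*

$$\frac{\partial F_l}{\partial s_j}(s^*)=q^l\Big(\delta_{lj}+\frac{h_{n-1-j}-h_{n-2-j}}{h_{n-1}}\Big)$$

*are positive. The scalings of $s^*$ form a curve of fixed points, whose tangent $(ls_l^*)_l$ is a positive eigenvector for the eigenvalue $1$. By Perron's theorem all other eigenvalues have modulus less than one. Orbits of $F$ that start near $s^*$ therefore converge to nearby points of this curve, which means that $\lambda_k/q^k$ has a nonzero limit.*

*For $n=2$ this is the factor $1/2$ of [13, Theorem 9]. For $n=3$ it is $(\sqrt5-1)/2$, whereas scalar Newton has the factor $2/3$ at a triple root. Departures from the scalar factors at singular roots of general systems are studied in [11].*

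## 6 Conclusions

From a random start, augmented Newton reaches backward error $\varepsilon$ on every pencil with nonsingular $B$ within $O(n\log(n/\varepsilon))$ steps, for any fixed success probability below one. For fixed $n$ and $\varepsilon\to0$, the worst-case count is determined up to a factor of two. For polynomial problems, the choice between $T$ and its companion pencil hardly affects the cost of a step. Yet the iteration on $T$ can be trapped in a cycle, while the iteration on the pencil inherits the uniform bound.

Three questions remain open here: the exact constant in Theorem 9, the almost sure convergence of the whole sequence for defective problems, and an analogue for non-polynomial problems such as delay equations, whose linearizations are infinite-dimensional.
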